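\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=(\alph*),leftmargin=0.9cm,itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stationary Points of $(L_0,L_1)$-Smooth Functions in a Ball:\\ A Phase Transition at Radius $1/L_1$}
\author{Claude}
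\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Luo showed that, in unconstrained nonconvex $(L_0,L_1)$-smooth optimization, the parameter $L_1$ contributes $K=L_1\Delta/\epsilon$ gradient evaluations to the cost of finding an $\epsilon$-stationary point, where $\Delta$ is the initial gap. We determine the complexity of the same function class over a Euclidean ball of radius $R$, the constraint that weight decay imposes on normalized gradient descent. The contribution of $L_1$ has a phase transition at $\delta:=L_1R-1=0$. It is logarithmic in $K$ for fixed $\delta<0$, it is $\Theta(K^{1/3})$ in the window $|\delta|\le K^{-2/3}$, and it is $\Theta(\min\{\delta,1\}^{5/2}K^2)$ above the window. A ball of radius $2/L_1$ therefore squares the unconstrained cost. Our upper and lower bounds match up to constants for every $L_0\ge0$ and every radius from $1/(2L_1)$ to a constant multiple of $\Delta/\epsilon$, and the lower bounds hold for randomized algorithms. For gradient noise with a bounded $p$th moment, $p\in(1,2]$, we determine the complexity over the same range up to logarithmic factors.
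\end{abstract}

\section{Introduction}

Normalized gradient methods are usually run with weight decay. The resulting update $x_{t+1}=(1-\eta/R)x_t-\eta\nabla f(x_t)/\|\nabla f(x_t)\|$ is a Frank--Wolfe step \citep{xie,pethick} for the problem
\begin{equation}\label{eq:problem}
\min_{x\in B_R}f(x),\qquad B_R:=\{x\in\R^d:\|x\|\le R\}.
\end{equation}
We consider this problem for a possibly nonconvex $f:\R^d\to\R$ that is $(L_0,L_1)$-smooth \citep{zhanga,zhangb} and has a bounded gap:
\begin{gather}
\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|\quad\text{whenever }\|x-y\|\le1/L_1,\label{eq:smooth}\\
f(0)-\inf\nolimits_{\R^d}f\le\Delta.\label{eq:gap}
\end{gather}
The algorithm sees $f$ through a stochastic first-order oracle (SFO) with
\begin{equation}\label{eq:oracle}
\E[g(x;Z)]=\nabla f(x),\qquad\E\|g(x;Z)-\nabla f(x)\|^p\le\sigma^p,\qquad p\in(1,2].
\end{equation}

For $R=\infty$, \citet{liang} proved that the optimal cost of finding an $\epsilon$-stationary point is
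\begin{equation}\label{eq:LL}
\Theta\Big(\Big(\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\Big)\Big(1+\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\Big).
\end{equation}
The parameter $L_1$ is cheap because the gradient, and with it the allowed curvature, is small near a solution. The same paper shows that this mechanism fails for finite sums, where large gradients of different components can cancel. A constraint also cancels a large gradient, through its normal force. On the other hand, a large normal force on a curved boundary makes the problem more convex. Both effects are proportional to $\|\nabla f\|$, and we ask which one wins: \emph{how does the complexity of the class \eqref{eq:smooth}--\eqref{eq:gap} depend on the radius $R$?}

In this paper, we answer this question. Let
\begin{equation}\label{eq:params}
K:=\frac{L_1\Delta}\epsilon,\qquad\delta:=L_1R-1,\qquad\bar\delta:=\min\{\max\{\delta,0\},1\},\qquad M:=\frac{L_0\min\{\Delta,L_0R^2\}}{\epsilon^2},
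\end{equation}
and
\[
\Psi:=\begin{cases}
|\delta|^{-1/2}\log(\mathrm eK|\delta|^{3/2}),&\delta<-K^{-2/3},\\
K^{1/3},&|\delta|\le K^{-2/3},\\
\bar\delta^{5/2}K^2,&\delta>K^{-2/3}.
\end{cases}
\]
For $1/(2L_1)\le R\le\hat c\Delta/\epsilon$, where $\hat c$ is a numerical constant, we prove that the SFO complexity of problem~\eqref{eq:problem} is
\begin{equation}\label{eq:main}
N_\star:=M+\Psi+\big(1+M+\bar\delta^3K^2\big)\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}.
\end{equation}
This holds up to constants when $\sigma=0$ and up to logarithmic factors when $\sigma>0$. In particular, $L_1$ enters the leading order in $\epsilon$ exactly when $L_1R>1$, whereas it never does so in \eqref{eq:LL}.

For the lower bound, we lift a smooth convex function to a $(0,L_1)$-smooth function that is bounded below, with no loss in the constant $L_1$. We arrange that a level set of the lifted function nearly osculates the sphere, and we hide a chain in the difference between the two surfaces. For the upper bound, we use that the gradient direction turns by at most $L_1$ per unit length along a chord, while the normal of the sphere turns by $1/R$ per unit length along the longer arc. The cubic difference between arc and chord localizes the solution and produces the exponent $1/3$.

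\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:construction} builds the hard functions, and Section~\ref{sec:lower} derives the lower bound from them. Section~\ref{sec:upper} gives the matching method and discusses related work. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

This section introduces the notation and the complexity measure.

\subsection{Notations}

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and $\Pi_R$ is the projection onto the centered ball of radius $R$. The set $\St(d,T)$ consists of the $d\times T$ matrices $U$ with orthonormal columns $u_1,\dots,u_T$. For $v\in\R^T$, we let $\operatorname{prog}_\tau(v)$ be the largest $i$ with $|v_i|>\tau$, or $0$ if there is none. For a function with Lipschitz gradient, bounds on second derivatives are meant almost everywhere. The letters $c$ and $C$ denote positive numerical constants that may change from line to line. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$ only, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

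\subsection{Problem Setting}

\paragraph{The function class}
Let $\cF(L_0,L_1,\Delta)$ contain the functions that satisfy \eqref{eq:smooth} and \eqref{eq:gap}, in all finite dimensions. This is the class of \citet{liang}. The infimum in \eqref{eq:gap} is over the whole space, so the gap condition holds for every nonnegative loss with $f(0)\le\Delta$.

\paragraph{The oracle class}
A query at $x\in B_R$ returns $g(x;Z)$ for a fresh sample $Z$, where $g$ satisfies \eqref{eq:oracle}.

\paragraph{The algorithm class}
An algorithm knows the parameters and the dimension. It chooses its queries and its output in $B_R$ as measurable functions of a random seed and the previous answers.

\paragraph{Complexity measures}
We measure stationarity by the distance from $-\nabla f(x)$ to the normal cone:
\[
\res_f(x):=\begin{cases}\|\nabla f(x)\|,&\|x\|<R,\\ \min_{\nu\ge0}\|\nabla f(x)+\nu x\|,&\|x\|=R.\end{cases}
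\]
A point is $\epsilon$-stationary if $\res_f(x)\le\epsilon$. Let $m_\epsilon$ be the least $N$ for which some algorithm with $N$ queries outputs such a point with probability at least $2/3$, for every $f\in\cF(L_0,L_1,\Delta)$ and every oracle. We assume throughout that
\begin{equation}\label{eq:range}
L_0,\sigma\ge0,\qquad L_1>0,\qquad\frac1{2L_1}\le R\le\frac{\hat c\Delta}\epsilon,
\end{equation}
for a sufficiently small numerical $\hat c>0$. In particular, $K\ge1/(2\hat c)$ is large. Rescaling $x$ changes none of $m_\epsilon$, $K$, $\delta$, $M$ and $\sigma/\epsilon$, so we may normalize either $L_1=1$ or $R=1$.

\section{Construction of the Hard Functions}\label{sec:construction}

In this section and the next, we take $L_1=1$ and $\eta:=1/100$. Write $x=(y,z)\in\R^d\times\R$. Given $\psi:\R^d\to\R$ and a positive function $\omega$ that is integrable at $+\infty$, define
\begin{equation}\label{eq:lift}
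h(x):=z+\psi(y),\qquad f(x):=\int_{h(x)}^\infty\omega(t)\,\mathrm dt,\qquad\text{so that}\qquad\nabla f(x)=-\omega(h(x))\,(\nabla\psi(y),1).
\end{equation}

\begin{lemma}\label{lem:lift}
Suppose that $\|\nabla\psi\|\le3$ and that $\log\omega$ is $\eta$-Lipschitz. Then $f$ is $(0,1)$-smooth in each of the following cases.
\begin{enumerate}
\item The function $\psi$ is convex, $\nabla\psi$ is $1$-Lipschitz, and $\omega$ is nonincreasing.
\item The gradient $\nabla\psi$ is $3/4$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{remark}
The idea of paying for curvature in $y$ with a slope in an extra coordinate $z$ comes from the finite-sum example of \citet[Section 6]{liang}, whose components are linear in $z$ and unbounded below. Part (a) keeps $f$ positive and loses nothing in the smoothness constant. Any constant loss would hide the transition.
\end{remark}

On the sphere, the Lagrange multiplier acts as a quadratic regularizer whose weight depends on the point. We therefore need chains that remain hard for a whole interval of weights.

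\begin{definition}\label{def:chain}
Let $q=q_1+\dots+q_T$ be a sum of $C^1$ functions on $\R^T$ with $q(0)=0$ and $\|\nabla q(0)\|\le1$. We call $q$ a \emph{$(w,\be)$-chain} if the following hold for some $\tau>0$.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item The term $q_1$ depends only on $v_1$. For $i\ge2$, the term $q_i$ depends only on $v_{i-1},v_i$, and both $q_i$ and $\nabla q_i$ vanish when $|v_{i-1}|,|v_i|\le\tau$.
\item If $U\in\St(d,T)$, $\mu\ge w$ and $\|U\nabla q(U^\top y)+\mu y\|\le\be$, then $\|y\|\le\sqrt w/4$. If moreover $\mu\le4w$, then $|\ip{u_T}y|>\tau$.
\end{enumerate}
We write $q^{[k]}:=\sum_{i\le\min\{k,T\}}q_i$.
\end{definition}

\begin{lemma}\label{lem:chains}
There is a numerical $c_0\in(0,1/100]$ such that, for all $w\in(0,1]$ and $0<\be\le c_0w^{3/2}$, there are $(w,\be)$-chains of the following four types.
\begin{enumerate}
\item $T\ge cw^{-1/2}\log(w^{3/2}/\be)$ and $0\preceq\nabla^2q\preceq I/4$.
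\item $T\ge cw^{5/2}/\be^2$ and $-CwI\preceq\nabla^2q\preceq I/4$.
\item $T=1$ and $q(v)=-2\be v_1$.
\item $T\ge cw^3/\be^2$ and $\|\nabla^2q\|\le870w$. In addition, $|q_i|,\|\nabla q_i\|\le135\be$, $|q^{[k]}|\le1$ and $\|\nabla q^{[k]}\|\le w/7$ for all $i$ and $k$.
\end{enumerate}
\end{lemma}

\begin{remark}
Type (a) adapts the quadratic chain of \citet{nesterov}, with the dead zone of \citet{woodworth}. Type (b) adds a weak coordinatewise nonlinearity, following \citet{carmon2} and \citet{zhou}. Type (d) rescales the chain of \citet{liang}.
\end{remark}

Given such a chain and $U\in\St(d,T)$, let
\begin{equation}\label{eq:psi}
\psi^\circ(y):=\frac12\Big(\frac1R-2w\Big)\|y\|^2-q(U^\top y).
\end{equation}
We use three families of hard functions $f_U$.

\paragraph{Family I ($R\le2$)}
Let $\be=1000/K$, and suppose that for some $\ell\ge0$,
\begin{equation}\label{eq:compat}
-\ell I\preceq\nabla^2q\preceq\frac14I\qquad\text{and}\qquad\frac14\le\frac1R-2w\le1-\ell.
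\end{equation}
Define $f_U$ by \eqref{eq:lift} with $\psi(y)=\inf_{y'}\{\psi^\circ(y')+3\|y-y'\|\}$ and $\omega(t)=\eta\Delta\mathrm e^{-\eta t}$.

\paragraph{Family II ($R>2$)}
Let $\be=1000/K$ and $w=10^{-4}$, and let $q$ have type (d). Define $f_U$ by \eqref{eq:lift} with $\psi(0)=0$ and
\[
\nabla\psi(y)=\frac{\Pi_R(y)}R-2w\Pi_1(y)-U\nabla q(U^\top y),\qquad
\omega(t)=\frac{4\epsilon}w\mathrm e^{-\eta(t-R-1)_+}+\frac{\eta\Delta}4\mathrm e^{-\eta|t-R|}.
\]
The projections are gradients of Huber functions, so $\psi$ is well defined.

\paragraph{Family III (the $L_0$ term)}
Let $w=1$, suppose that $\be:=871/\sqrt M\le c_0$, and let $q$ have type (d). With $s=\min\{R,\sqrt{\Delta/L_0}\}$ and $y:=x/s\in\R^d$, define
\[
f_U(x):=\frac{L_0s^2}{871}\Big(\frac12\|y\|^2+q(U^\top y)\Big).
\]

In Family I, we will see that $\psi=\psi^\circ$ for $\|y\|\le R$. In each family, $f_U$ is therefore given on $B_R$ by an explicit expression in $x$ and $q(U^\top y)$. We let $f_U^{[k]}$ be that expression with $q^{[k]}$ in place of $q$.

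\begin{lemma}\label{lem:hard}
All three families have the following properties.
\begin{enumerate}
\item We have $f_U\in\cF(L_0,1,\Delta)$.
\item Every $\epsilon$-stationary point of $f_U$ in $B_R$ satisfies $|\ip{u_T}y|>\tau$.
\item If $q$ has type (c) or (d), then $\|\nabla f_U^{[k+1]}-\nabla f_U^{[k]}\|\le C\epsilon$ on $B_R$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\section{The Lower Complexity Bound}\label{sec:lower}

As in \citet{arjevani}, our oracle reveals the next link of the chain only with probability $\theta\in(0,1]$. For $k=\operatorname{prog}_\tau(U^\top y)$ and $Z\sim\operatorname{Bernoulli}(\theta)$, let
\begin{equation}\label{eq:hardoracle}
g_U(x;Z):=\nabla f_U^{[k]}(x)+\frac Z\theta\big(\nabla f_U^{[k+1]}(x)-\nabla f_U^{[k]}(x)\big).
\end{equation}
Property (C1) gives $\nabla f_U^{[k+1]}(x)=\nabla f_U(x)$. Hence this oracle is unbiased, and it is exact when $\theta=1$.

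\begin{lemma}\label{lem:hide}
Let $U$ be uniform on $\St(d,T)$ with $d$ sufficiently large. An algorithm that makes at most $T/(8\theta)$ queries to $g_U$ outputs an $\epsilon$-stationary point of $f_U$ with probability at most $1/4$.
\end{lemma}

Choosing $w$ according to the distance from the critical radius gives the lower bound.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, we have $m_\epsilon=\Omega(N_\star)$. For $\sigma=0$, this remains true if the oracle also returns $f(x)$.
\end{theorem}

Two special cases are worth comparing with \eqref{eq:LL}.
\begin{itemize}[leftmargin=0.65cm]
\item For $L_1R\ge2$, the bound becomes
\[
\Omega\Big(\frac{L_0\Delta+L_1^2\Delta^2}{\epsilon^2}\Big(1+\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\Big).
\]
Thus no projected or Frank--Wolfe variant of normalized SGD can retain the rate \eqref{eq:LL}.
\item For $L_1R=1$ and $L_0=\sigma=0$, the bound is $\Omega(K^{1/3})$. A nonconstant $f$ then has a unique stationary point in the ball (Lemma~\ref{lem:geometry}), but no method converges to it at a dimension-free linear rate.
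\end{itemize}

\begin{remark}
An upper limit on $R$ of the order in \eqref{eq:range} is necessary. The method of \citet[Theorem 5.1]{liang} with accuracy $\epsilon/3$ only queries and outputs points of norm less than $12\Delta/\epsilon$. For $R\ge12\Delta/\epsilon$, the upper bound in \eqref{eq:LL} therefore applies again.
\end{remark}

\section{Sharp Analysis for a Proximal Method on the Sphere}\label{sec:upper}

In this section, we take $R=1$ and give a method that attains $N_\star$.

\subsection{The Quartic-Regularized Proximal Method}

Projected gradient descent already attains $N_\star$ when $\delta>1$, or when $L_0$ is at least of the order of $\|\nabla f(0)\|$. In the remaining case, a multiple of $f$ has the following property, with $\gamma=\delta+O(L_0/\|\nabla f(0)\|)$.

\begin{definition}
Let $\gamma\in[-1/2,2]$. A function $f$ is \emph{$\gamma$-regular} if $\|\nabla f(0)\|\in[1/2,2]$, $\nabla f$ is Lipschitz on $B_1$, and
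\[
\limsup_{x'\to x}\frac{\|\nabla f(x')-\nabla f(x)\|}{\|x'-x\|}\le(1+\gamma)\|\nabla f(x)\|\qquad\text{for all }x\in B_1.
\]
\end{definition}

For $\|x\|=1$ and $v\in x^\perp$, let $P_x(v):=(x+v)/\|x+v\|$ and $F_x(v):=f(P_x(v))$. The next lemma shows that nearly stationary points are close to a global minimizer, and that $F_x$ is almost convex.

\begin{lemma}\label{lem:geometry}
Let $f$ be $\gamma$-regular, let $x_\star$ minimize $f$ over $B_1$, and let $x\in B_1$ and $r=\res_f(x)$.
\begin{enumerate}
\item We have $\|x-x_\star\|^2\le C(\gamma_++r^{2/3})$ and $f(x)-f(x_\star)\le C(\gamma_++r^{2/3})^2$.
\item If $\|x\|=1$, then $\nabla F_x$ is $C$-Lipschitz on $x^\perp$, and
$\nabla^2F_x(v)\succeq\big(c\gamma_--C(\gamma_++r^2+\min\{\|v\|^2,1\})\big)I$.
\end{enumerate}
\end{lemma}

Let $Q$ be the truncated quartic with $Q(0)=0$ and $\nabla Q(v)=\min\{\|v\|^2,1\}v$. By part (b), adding a multiple of $Q$ and a small quadratic makes $F_x$ strongly convex on the entire tangent space. Algorithm~\ref{alg} minimizes these functions with an accelerated method. Its constants $C_0$, $r_0$ and $c_1\le r_0$ are numerical and are fixed in Appendix~\ref{app:steps}. We assume $\be\le1/\mathrm e$ and use the accuracy conditions
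\begin{equation}\label{eq:accuracy}
\begin{aligned}
\sigma=0:&\quad\xi=0,&&\|\nabla H(v)\|\le\|\nabla H(0)\|/8\ \text{ and }\ H(v)\le H(0);\\
\sigma>0:&\quad\xi=c\be/\sqrt{\log(1/\be)},&&\|\nabla H(v)\|\le\xi.
\end{aligned}
\end{equation}

\begin{algorithm}[t]
\caption{Quartic-Regularized Proximal Method}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma$, $\be$, $\xi$, and $x=0$
\LOOP
\STATE Find $\hat g$ with $\|\hat g-\nabla f(x)\|\le\xi$
\STATE $\hat r=\xi+{}$(the residual at $x$ computed with $\hat g$ in place of $\nabla f(x)$)
\IF{$\hat r\le\be$}
\STATE \textbf{Output:} $x$, and stop
\ELSIF{$\hat r>r_0$}
\STATE $x\leftarrow\Pi_1(x-\hat g/C_0)$
\ELSE
\STATE $\lambda=0$ if $\hat r\le c_1\gamma_-^{3/2}$, and $\lambda=|\gamma|+\hat r^{2/3}$ otherwise
\STATE Find $v\in x^\perp$ satisfying \eqref{eq:accuracy} for $H(v)=F_x(v)+C_0\big(\frac\lambda2\|v\|^2+Q(v)\big)$
\STATE $x\leftarrow P_x(v)$
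\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{The Optimal Upper Complexity Bound}

Let $w(r):=|\gamma|+r^{2/3}$. The following lemma bounds the number and the conditioning of the subproblems.

\begin{lemma}\label{lem:steps}
For a $\gamma$-regular $f$, Algorithm~\ref{alg} outputs an $\be$-stationary point after $O(\log(1/\be)+\gamma_+^3/\be^2)$ updates. A subproblem formed at a point of residual $r$ is $C$-smooth and $cw(r)$-strongly convex. The sum of $w(r)^{-1/2}$ over all updates is $O(\Sigma+\gamma_+^{5/2}/\be^2)$, where
\[
\Sigma:=\min\big\{\be^{-1/3},\ |\gamma|^{-1/2}\log(\mathrm e+|\gamma|^{3/2}/\be)\big\}.
\]
\end{lemma}

Combining Algorithm~\ref{alg} with projected gradient descent, we match Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:range}, we have $m_\epsilon=O(M+\Psi)$ if $\sigma=0$. If $\sigma>0$, then $m_\epsilon=\tilde O(N_\star)$, where the hidden factor is polylogarithmic in $K+M+\sigma/\epsilon$.
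\end{theorem}

\subsection{Related Work}

Table~\ref{tab} compares our bounds with the unconstrained result.

\begin{table}[t]
\centering
\caption{Optimal complexity for $\cF(L_0,L_1,\Delta)$, in the notation \eqref{eq:params}. The last four rows follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}, up to logarithmic factors when $\sigma>0$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Radius & Exact gradients & Coefficient of $(\sigma/\epsilon)^{p/(p-1)}$\\
\midrule
$R=\infty$, $L_0>0$ \citep{liang} & $L_0\Delta/\epsilon^2+K$ & $L_0\Delta/\epsilon^2+K$\\
\midrule
$-1/2\le\delta<-K^{-2/3}$ & $M+|\delta|^{-1/2}\log(\mathrm eK|\delta|^{3/2})$ & $M+1$\\
$|\delta|\le K^{-2/3}$ & $M+K^{1/3}$ & $M+1$\\
$K^{-2/3}<\delta\le1$ & $M+\delta^{5/2}K^2$ & $M+\delta^3K^2$\\
$2\le L_1R\le\hat cK$ & $L_0\Delta/\epsilon^2+K^2$ & $L_0\Delta/\epsilon^2+K^2$\\
\bottomrule
\end{tabular}
\end{table}

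The convexity principle of \citet{polyak} implies that a smooth function is easy to minimize over a small ball on which its gradient is large. The closest work on small radii is by \citet{balashov}. They prove linear convergence of the Frank--Wolfe method when the level sets are strictly flatter than the boundary. Their Example 3, a parabola osculating a circle, already exhibits the quartic growth that occurs at our critical radius. To our knowledge, the oracle complexity at and around this radius had not been determined.

Under $(L_0,L_1)$-smoothness, \citet{vyguzov} analyze Frank--Wolfe methods for convex objectives, and \citet{pethick} analyze clipped methods, which they combine with weight decay through the Frank--Wolfe short step. Recent lower bounds for constrained nonconvex problems concern other function classes: \citet{buzaglo} treat stochastic smooth and Lipschitz objectives, and the preprint \citep{barrier} proves an $\epsilon^{-2}$ barrier under higher-order smoothness.

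Algorithm~\ref{alg} draws on accelerated proximal steps for almost convex functions \citep{carmon0} and on restarts under a growth condition \citep{nemirovskii}. The chart $P_x$ was used for acceleration on spheres by \citet{martinez}.

\section{Conclusion}\label{sec:conclusion}

We have determined the oracle complexity of finding stationary points of $(L_0,L_1)$-smooth functions in a Euclidean ball. As the radius crosses $1/L_1$, the contribution of $L_1$ passes from $\log K$ through $K^{1/3}$ to $K^2$, and it drops to $O(K)$ once the radius exceeds a constant multiple of $\Delta/\epsilon$. We have not determined the shape of this second transition, the sharp rate as $L_1R\to0$, or the logarithmic factors in the noisy case.

\section*{AI Disclosure}
This paper was written by an AI model. Its proofs have not been checked by a human referee.

\appendix

\section{The Proofs for Results in Section~\ref{sec:construction}}

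\subsection{The Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Take $x=(y,z)$ and $x'=(y',z')$ with $D:=\|x-x'\|\le1$. Write $h=h(x)$, $h'=h(x')$, $a=\nabla\psi(y)$, $b=\nabla\psi(y')$ and $t=\omega(h')/\omega(h)-1$. Since $|h'-h|\le\sqrt{10}D$, we have $|t|\le\mathrm e^{\eta|h'-h|}-1\le2\eta|h'-h|$. After division by $\omega(h)$, inequality \eqref{eq:smooth} reads
\[
E:=\|(1+t)b-a\|^2+t^2\le(1+\|a\|^2)D^2.
\]

\paragraph{The proof of statement (a).}
Let $s=\|y'-y\|$ and $S=|z'-z|+\|a\|s$. Since $(1+\|a\|^2)D^2\ge s^2+S^2/2$, it suffices to show that $E\le s^2+S^2/2$. Convexity and smoothness of $\psi$ give $\|b-a\|\le s$, hence $|\ip{b-a}a|\le S$, and
\[
h'-h=z'-z+\ip a{y'-y}+B\qquad\text{with}\qquad\tfrac12\|b-a\|^2\le B\le\tfrac12s^2.
\]

If $t>0$, then $h'<h$. This forces $B\le S$ and $|h'-h|\le S$. Therefore $t\le2\eta S$ and $\ip{b-a}b=\|b-a\|^2+\ip{b-a}a\le3S$, so
\[
E=\|b-a\|^2+2t\ip{b-a}b+t^2(1+\|b\|^2)\le s^2+6tS+10t^2\le s^2+S^2/2.
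\]

If $t\le0$, then $|t|<1$ and $|t|\le2\eta(S+s^2/2)$. Writing $(1+t)b-a=(1+t)(b-a)+ta$, we obtain
\[
E\le(1-|t|)s^2+2|t|S+10t^2\le s^2+|t|(3S-s^2/2).
\]
If $s^2\ge6S$, this is at most $s^2$. Otherwise $|t|\le8\eta S$, and $E\le s^2+24\eta S^2\le s^2+S^2/2$.

\paragraph{The proof of statement (b).}
We have $\sqrt E\le\|b-a\|+\sqrt{10}|t|\le(3/4+20\eta)D\le D$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:chains}}

Let $\cL$ be the Laplacian of the path, so that $v^\top\cL v=\sum_{i=2}^T(v_i-v_{i-1})^2$ and $0\preceq\cL\preceq4I$. Let $m=\lceil w^{-1/2}\rceil\le2w^{-1/2}$. We first estimate the Green's function of the path.

\begin{lemma}\label{lem:green}
Let $T\ge m$, $\mu\ge w$ and $G=(\cL/16+\mu I)^{-1}$. Then $\|Ge_i\|\le8w^{-3/4}$ for all $i$. If moreover $\mu\le4w$, then $G_{ij}\ge\frac15w^{-1/2}\mathrm e^{-8\sqrt w|i-j|}$ for all $i,j$.
\end{lemma}
\begin{proof}
For $|i-j|<m$, the Cauchy--Schwarz inequality gives $v_i^2\le2v_j^2+2m\,v^\top\cL v$. Averaging over $m$ such indices $j$, we get
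\[
v_i^2\le\tfrac2m\|v\|^2+2m\,v^\top\cL v\le64w^{-1/2}v^\top G^{-1}v.
\]
For $v=Ge_i$, we have $v^\top G^{-1}v=v_i$. Thus $w\|v\|^2\le v_i\le64w^{-1/2}$, which is the first claim.

For the second claim, define $s>0$ by $2\cosh s-2=16\mu$. Then $s\le8\sqrt w$ and $\sinh s=\sqrt{16\mu+64\mu^2}\le33\sqrt w$. The vector $\chi_j=\mathrm e^{-s|i-j|}$ satisfies $(\cL+16\mu I)\chi\le2\sinh(s)e_i$ entrywise. Indeed, equality holds on the infinite path, and each endpoint of the finite path omits a positive term. The entries of $G$ are nonnegative, since $G^{-1}$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries. Applying $G$ gives $Ge_i\ge8\chi/\sinh s$.
\end{proof}

We now prove Lemma~\ref{lem:chains}, taking $c_0$ sufficiently small throughout.

\begin{proof}
We treat the first two types together.

\paragraph{The proof of statements (a) and (b).}
Let $a=\be w^{-3/4}$, $b=w^{5/4}/100$ and $\tau=\be/(2\sqrt T)\le a/2$. For $\alpha\ge0$, define $W$ by $W(0)=0$ and $W'(t)=\alpha\min\{(2t/a-1)_+,1\}$. Set
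\[
q_1(v)=-bv_1-W(v_1),\qquad q_i(v)=\tfrac1{32}(|v_i-v_{i-1}|-2\tau)_+^2-W(v_i)\quad(i\ge2).
\]
Then (C1) holds and $-(2\alpha/a)I\preceq\nabla^2q\preceq I/4$. We choose
\[
\text{(a)}\ \ \alpha=0,\ \ T=T_0:=\Big\lfloor\frac1{8\sqrt w}\log\frac{w^{3/2}}{8500\be}\Big\rfloor;\qquad
\text{(b)}\ \ \alpha=85\mathrm e^{16}wa,\ \ T=\Big\lfloor\frac{w^3}{100\alpha^2}\Big\rfloor.
\]
These choices give the stated lengths and curvature bounds, as well as $T,T_0\ge m$ and $\alpha\sqrt T\le w^{3/2}/10$.

To verify (C2), let $v=U^\top y$. The component of $y$ orthogonal to the range of $U$ has norm at most $\be/w$. The gradient of the coupling terms differs from $\cL v/16$ by at most $\tau/4$ in each coordinate. Hence
\[
v=G\big(be_1+W'(v)+\zeta\big)\qquad\text{with }\|\zeta\|\le2\be,
\]
where $W'$ acts coordinatewise. Lemma~\ref{lem:green} and $\|G\|\le1/w$ yield
\[
\|y\|\le8bw^{-3/4}+(\alpha\sqrt T+3\be)/w\le\sqrt w/4.
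\]
Now let $\mu\le4w$. Since $|(G\zeta)_i|\le\|Ge_i\|\|\zeta\|\le16a$, we have
\begin{equation}\label{eq:propagate}
v_i\ge\frac{w^{3/4}}{500}\mathrm e^{-8\sqrt w\,i}+\sum_jG_{ij}W'(v_j)-16a,
\end{equation}
and every term of the sum is nonnegative. For $i\le T_0$, the first term is at least $17a$, so $v_i\ge a>\tau$. This proves (a), and it gives $v_1,\dots,v_m\ge a$ in case (b). If $i>m$ and $v_j\ge a$ for all $j<i$, then the sum in \eqref{eq:propagate} is at least $m\cdot\frac15w^{-1/2}\mathrm e^{-16}\alpha\ge17a$. By induction, $v_T\ge a>\tau$.

\paragraph{The proof of statement (c).}
The inequality $\|\mu y-2\be u_1\|\le\be$ gives $\|y\|\le3\be/w\le\sqrt w/4$. For $\mu\le4w$, it also gives $\ip{u_1}y\ge\be/4$. We take $\tau=\be/8$.

\paragraph{The proof of statement (d).}
\citet[Lemma 3.2 and the proofs of Lemmas 3.2 and 4.2]{liang} construct $C^2$ functions $A_1(v_1)$ and $A_i(v_{i-1},v_i)$, $i\ge2$, with the following properties, where $\bar f_k=A_1+\dots+A_k$.
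\begin{itemize}[leftmargin=0.65cm,itemsep=0pt]
\item We have $|A_i-A_i(0)|\le2$, $\|\nabla A_i\|\le9$, $\|\nabla\bar f_k\|\le9\sqrt k$ and $\|\nabla^2\bar f_k\|\le58$.
\item For $i\ge2$, both $A_i$ and $\nabla A_i$ vanish when $|v_{i-1}|\le1/2$.
\item If $i\le T$ is the first index with $|v_i|\le1$, then $\partial_i\bar f_T(v)\le-2/5$.
\end{itemize}
Let $a=\be/w\le1$, $\tau=a/2$, $T=\lfloor w^3/(10^6\be^2)\rfloor$ and $q_i(v)=15\be a(A_i(v/a)-A_i(0))$. Then (C1) and the stated bounds follow by scaling, with $\|\nabla q^{[k]}\|\le135\be\sqrt T\le w^{3/2}/7$. In (C2), this gives $\|y\|\le(\be+w^{3/2}/7)/w\le\sqrt w/4$. Suppose that $\mu\le4w$ and some coordinate of $v=U^\top y$ has $|v_i|\le a$. The first such coordinate has $\partial_iq(v)+\mu v_i\le-6\be+4\be<-\be$, a contradiction. Hence $|v_T|>a>\tau$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:hard}}
\begin{proof}
We verify the statements in order.

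\paragraph{The proof of statement (a).}
In Family I, condition \eqref{eq:compat} makes $\psi^\circ$ convex and $1$-smooth. The conjugate of $\psi$ is the conjugate of $\psi^\circ$ restricted to the ball of radius $3$, so it is $1$-strongly convex. Hence $\psi$ is convex, $1$-smooth and $3$-Lipschitz, and it has the same value and gradient as $\psi^\circ$ wherever $\|\nabla\psi^\circ\|\le3$. This includes all $\|y\|\le2$, because $\|\nabla q(0)\|\le1$. Lemma~\ref{lem:lift}(a) applies, and $f_U>0$ with $f_U(0)=\Delta$.

In Family II, we have $\|\nabla\psi\|\le3$, and the Lipschitz constant of $\nabla\psi$ is at most $1/2+872w\le3/4$. Both summands of $\omega$ have $\eta$-Lipschitz logarithms, and hence so does $\omega$. Lemma~\ref{lem:lift}(b) applies. Moreover, $f_U>0$ and $f_U(0)\le4\epsilon(R+101)/w+\Delta/2\le\Delta$ by \eqref{eq:range}.

In Family III, $\nabla f_U$ is $L_0$-Lipschitz, and the gap is at most $L_0s^2/871\le\Delta$.

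\paragraph{The proof of statement (b).}
Let $x$ be $\epsilon$-stationary. In Families I and II, put $r:=\res_{-h}(x)\le\epsilon/\omega(h(x))$. If $r<1$, then $x$ lies on the sphere because $\|\nabla h\|\ge1$, and some $\nu\ge0$ satisfies
\begin{equation}\label{eq:kkt}
|\nu z-1|\le r,\qquad\|\nu y-\nabla\psi(y)\|\le r.
\end{equation}
In particular, $z>0$ and $\nu\ge(1-r)/R$. We first show that $r\le\be$ and $\nabla\psi(y)=\nabla\psi^\circ(y)$.

In Family I, this follows from $|h|\le8$ on $B_R$, which gives $\omega(h)\ge\Delta/200$. In Family II, we have $h\le z+\|y\|^2/(2R)+1\le R+1$ on $B_R$. Thus $\omega(h)\ge4\epsilon/w$ and $r\le w/4$. If $\|y\|>1$, then
\[
\|\nu y-\nabla\psi(y)\|\ge(\nu-1/R)\|y\|+2w-w/7\ge2w-r-w/7>r,
\]
which contradicts \eqref{eq:kkt}. Hence $\|y\|\le1$, where $\psi$ agrees with $\psi^\circ$. Then $|h-R|\le2$, so $\omega(h)\ge\Delta/1000$ and $r\le\be$.

In both families, \eqref{eq:psi} and \eqref{eq:kkt} now give $\|U\nabla q(U^\top y)+\mu y\|\le\be$ with $\mu:=\nu-1/R+2w$. Since $R\ge1/2$, we have $\mu\ge2w-2\be\ge w$. Property (C2) yields $\|y\|^2\le w/16\le wR^2/4$, and therefore $1/z\le(1+w/4)/R$. It follows that
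\[
\nu-\frac1R\le\frac{(1+\be)(1+w/4)-1}R\le w.
\]
Thus $\mu\le3w$, and the second part of (C2) proves the claim.

In Family III, we have $M=L_0^2s^2/\epsilon^2$. Stationarity gives $\|U\nabla q(U^\top y)+\mu y\|\le\be$ for some $\mu\ge1$, with $\mu=1$ if $\|x\|<R$. By (C2), $\|x\|\le s/4<R$. Hence $\mu=1$, and the claim follows.

\paragraph{The proof of statement (c).}
For Family III, this follows from $\|\nabla q_i\|\le135\be$ and $L_0s\be=871\epsilon$. For the other families, let $h^{[k]}$ be the height function built from $q^{[k]}$. On $B_R$, we have $\|\nabla h^{[k]}\|\le C$, and the difference $h^{[k+1]}-h^{[k]}$ has value and gradient of size at most $C\be$. Both $\omega$ and its Lipschitz constant are at most $C\Delta$ on an interval containing all the values $h^{[k]}(x)$. By \eqref{eq:lift}, the two gradients differ by at most $C\Delta\be\le C\epsilon$.
\end{proof}

\section{The Proofs for Results in Section~\ref{sec:lower}}

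\subsection{The Proof of Lemma~\ref{lem:hide}}
\begin{proof}
We use the random rotation argument of \citet{carmon1} and \citet{arjevani}. Let $N=\lfloor T/(8\theta)\rfloor$, and regard the output as query $N+1$. Condition on the seed and on $Z_1,\dots,Z_N$, and let $n_t=\min\{T,Z_1+\dots+Z_t\}$.

Consider a virtual run in which query $t$ is answered by \eqref{eq:hardoracle}, but with $k$ computed from only the first $n_{t-1}$ coordinates of $U^\top y_t$. Given the query, this answer depends only on $u_1,\dots,u_{n_t}$. By induction, $y_t$ is a function of $u_1,\dots,u_{n_{t-1}}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-T$. Chebyshev's inequality gives
\[
\mathbb P\big(|\ip{u_j}{y_t}|>\tau\big)\le\frac{Y^2}{(d-T)\tau^2}\qquad\text{for }j>n_{t-1},
\]
where the bound $Y$ on $\|y\|$ over $B_R$ does not depend on $d$. For large $d$, with probability at least $7/8$, none of these at most $T(N+1)$ events occurs. In that case, the virtual and real runs coincide. If also $n_N<T$, then the output has $|\ip{u_T}y|\le\tau$, and it is not $\epsilon$-stationary by Lemma~\ref{lem:hard}(b). Finally, Markov's inequality gives $\mathbb P(n_N=T)\le N\theta/T\le1/8$.

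For $\theta=1$, the same argument applies if the oracle also returns $f_U^{[k+1]}(x)=f_U(x)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Lemmas~\ref{lem:hard} and~\ref{lem:hide} with $\theta=1$ give $m_\epsilon\ge T/8$ for each of our hard functions. Suppose that $\sigma>0$ and $q$ has type (c) or (d). By Lemma~\ref{lem:hard}(c), the $p$th moment of the noise in \eqref{eq:hardoracle} is at most $(C\epsilon)^p\E|Z/\theta-1|^p\le2(C\epsilon)^p\theta^{1-p}$, and it is zero if $\theta=1$. The choice $\theta=\min\{1,(2(C\epsilon/\sigma)^p)^{1/(p-1)}\}$ therefore satisfies \eqref{eq:oracle}. It gives $m_\epsilon=\Omega(TV)$, where $V:=1+(\sigma/\epsilon)^{p/(p-1)}$.

It remains to choose the chains. Let $\be=1000/K$ and $w_0=(\be/c_0)^{2/3}=\Theta(K^{-2/3})$. Lemma~\ref{lem:chains} applies to all $w\in[w_0,1]$, and $w_0\le10^{-4}$ if $\hat c$ is small.
\begin{enumerate}[label=\arabic*.]
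\item For $\delta\le1$, use Family I with $w=w_0+\frac12(1/R-1)_+=\Theta(K^{-2/3}+\delta_-)$. Then $1/R-2w=\min\{1,1/R\}-2w_0$, so types (a) and (c) satisfy \eqref{eq:compat} with $\ell=0$. Type (c) gives $\Omega(V)$. Since $w^{3/2}/\be\ge\max\{1/c_0,cK\delta_-^{3/2}\}$, type (a) gives $\Omega(\Psi)$ for $\delta\le0$ and $\Omega(K^{1/3})$ for $\delta\ge0$.
\item For $0<\delta\le1$, use Family I with $w=c\delta$. Since $1-1/R\ge\delta/2$, types (b) and (d) satisfy \eqref{eq:compat} with $\ell=Cw$ when $c$ is small. If $w\ge w_0$, they give $\Omega(\delta^{5/2}K^2)$ and $\Omega(\delta^3K^2V)$. If $w<w_0$, these quantities are $O(K^{1/3})$ and $O(V)$, which are covered by the first item.
\item For $\delta>1$, Family II gives $\Omega(K^2V)$.
\item If $M\ge(871/c_0)^2$, Family III gives $\Omega(MV)$. Otherwise $MV=O(V)$, which is already covered.
\end{enumerate}
The largest of these bounds is $\Omega(N_\star)$.
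\end{proof}

\section{The Proofs for Results in Section~\ref{sec:upper}}

\subsection{Some Technical Lemmas}

We first record the standard estimates for an inexact projected gradient step.

\begin{lemma}\label{lem:pg}
Let $x\in B_1$, $\|\hat g-\nabla f(x)\|\le\xi$, $x^+=\Pi_1(x-\hat g/L)$ and $s=\|x^+-x\|$. Suppose that $\|\nabla f(x')-\nabla f(x)\|\le L\|x'-x\|$ on the segment $[x,x^+]$. Then
\[
f(x^+)\le f(x)-\tfrac L2s^2+\xi s,\qquad\res_f(x^+)\le2Ls+\xi,\qquad Ls\le\res_f(x)+\xi.
\]
\end{lemma}
\begin{proof}
The vector $L(x-x^+)-\hat g$ belongs to the normal cone at $x^+$. This gives the second inequality. It also gives $\ip{\hat g}{x^+-x}\le-Ls^2$, and integrating the gradient along the segment proves the first. The third follows from nonexpansiveness of $\Pi_1$, since $x=\Pi_1(x+n/L)$ for every normal vector $n$ at $x$.
\end{proof}

By \emph{projected gradient descent} we mean this iteration, started at $0$ with $\xi\le\epsilon/16$, which returns $x^+$ as soon as $Ls\le\epsilon/4$. The output is $\epsilon$-stationary, and each earlier step decreases $f$ by at least $\epsilon^2/(64L)$. The number of steps is therefore
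\begin{equation}\label{eq:pg}
O\big(1+L(f(0)-\min\nolimits_{B_1}f)/\epsilon^2\big).
\end{equation}

\begin{lemma}\label{lem:inner}
Let $H$ be $L$-smooth and $\mu$-strongly convex on a Euclidean space.
\begin{enumerate}
\item With $O(\sqrt{L/\mu})$ exact gradients, one can find $v$ with $\|\nabla H(v)\|\le\|\nabla H(0)\|/8$ and $H(v)\le H(0)$.
\item Suppose that $\|\nabla H(0)\|\le G$ and that $H$ has an oracle as in \eqref{eq:oracle}. With $\tilde O(\sqrt{L/\mu}+(\sigma/\xi)^{p/(p-1)})$ queries, one can find $v$ such that $\|\nabla H(v)\|\le\xi$ with probability at least $1-\beta$. The hidden factor is polylogarithmic in $L/\mu$, $G/\xi$, $\sigma/\xi$ and $1/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The method OGM-G of \citet{kim} guarantees $\|\nabla H(v_N)\|^2\le4L(H(0)-\min H)/(N+1)^2$ after $N$ steps on an $L$-smooth convex function. We take $N+1\ge\sqrt{128L/\mu}$. Applying $H(v)-\min H\le\|\nabla H(v)\|^2/(2\mu)$ at $v=0$ and at $v=v_N$ gives the two claims in (a).

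For (b), we use the following result of \citet[Theorem 3.2]{sadiev}. Given a bound on the initial distance to the minimizer, their method R-clipped-SSTM finds a point of suboptimality at most $\alpha$, with probability at least $1-\beta$, using $\tilde O(\sqrt{L/\mu}+(\sigma^2/(\mu\alpha))^{p/(2(p-1))})$ queries. We combine it with the recursive regularization of \citet{allenzhu} and \citet{foster}.

Let $J=\lceil\log_2(L/\mu)\rceil+1$, $\mu_j=2^j\mu$, $\xi'=\xi/(4J)$ and $H_0=H$, and let $v_j^\star$ denote the minimizer of $H_j$. For $j=1,\dots,J$, find $v_j$ with $\|v_j-v_{j-1}^\star\|\le\xi'/\mu_j$, and set $H_j=H_{j-1}+\frac{\mu_j}2\|\cdot-v_j\|^2$. The function $H_{j-1}$ is $\mu_{j-1}$-strongly convex and $O(L)$-smooth. Suboptimality $\xi'^2/(4\mu_j)$ therefore suffices, and each stage has the stated cost.

Comparing $H_j(v_j^\star)$ with $H_j(v_{j-1}^\star)$ shows that $\|v_j^\star-v_j\|\le\xi'/\mu_j$, which also bounds the initial distance in the next stage. Hence $\|v_J^\star-v_j\|\le\xi'/\mu_j+\sum_{k>j}2\xi'/\mu_k\le3\xi'/\mu_j$. Since $\nabla H(v_J^\star)=-\sum_j\mu_j(v_J^\star-v_j)$, we conclude that $\|\nabla H(v_J)\|\le3J\xi'+L\xi'/\mu_J\le\xi$.
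\end{proof}

Applying part (b) to $H(v)=\frac12\|v\|^2-\ip{\nabla f(x)}v$ also estimates $\nabla f(x)$ to within $\xi$, using $\tilde O(1+(\sigma/\xi)^{p/(p-1)})$ queries at $x$.

\subsection{The Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
Gr\"onwall's inequality along radii gives $c\le\|\nabla f\|\le C$ on $B_1$. In particular, $\nabla f$ is $C$-Lipschitz there. Let $n(x)=-\nabla f(x)/\|\nabla f(x)\|$. Along a unit-speed segment, $n$ has speed at most $1+\gamma$, so
\begin{equation}\label{eq:angle}
\angle(n(x),n(x'))\le(1+\gamma)\|x-x'\|.
\end{equation}
Thus $\rho(x):=\|x-n(x)\|$ is $4$-Lipschitz. On the sphere, the residual equals $\|\nabla f(x)\|\sin\min\{\angle(x,n(x)),\pi/2\}$, and hence
\begin{equation}\label{eq:rho}
\tfrac12\|\nabla f(x)\|\rho(x)\le\res_f(x)\le\|\nabla f(x)\|\rho(x).
\end{equation}
Let $\Gamma$ be a unit-speed great circle and $\varphi=f\circ\Gamma$. We have $\Gamma''=-\Gamma$ and $\ip{n(\Gamma)}\Gamma=1-\rho^2/2$. Therefore, almost everywhere,
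\begin{equation}\label{eq:circle}
|\varphi'|\le C\rho,\qquad|\varphi''|\le C,\qquad\varphi''=\ip{(\nabla f\circ\Gamma)'}{\Gamma'}-\ip{\nabla f}\Gamma\ge-\|\nabla f\|\,(\gamma+\rho^2/2).
\end{equation}

\paragraph{The proof of statement (a).}
If $\|x\|<1$, then $r\ge c$ and both claims are trivial. Let $\|x\|=1$. Since $\nabla f$ does not vanish, $x_\star$ lies on the sphere and $n(x_\star)=x_\star$. Let $D=\|x-x_\star\|$ and $\vartheta=\angle(x,x_\star)=2\arcsin(D/2)$. By \eqref{eq:angle},
\[
D+\frac{D^3}{24}\le\vartheta\le\angle(x,n(x))+\angle(n(x),n(x_\star))\le2\rho(x)+(1+\gamma)D.
\]
Thus $D^3\le24\gamma_+D+Cr$, which proves the first claim. On the shorter arc from $x$ to $x_\star$, we have $\rho\le4D$. Integrating \eqref{eq:circle} along this arc, starting from $x$, gives
\[
f(x)-f(x_\star)\le Cr\vartheta+C(\gamma_++D^2)\vartheta^2\le C(\gamma_++r^{2/3})^2.
\]

\paragraph{The proof of statement (b).}
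Write a line in $x^\perp$ as $v=v_0+te$ with $\|e\|=1$ and $e\perp v_0$, and let $l=\sqrt{1+\|v_0\|^2}$. Then $P_x(v)=\Gamma(s(t))$ for a unit-speed great circle $\Gamma$ and $s(t)=\arctan(t/l)$. With $\kappa=\min\{\|v\|,1\}$, we have
\begin{equation}\label{eq:speed}
\frac1{1+\|v\|^2}\le s'\le1,\qquad|s''|\le2\kappa,\qquad\rho(P_x(v))\le C(r+\kappa).
\end{equation}
In particular, $s'^2\ge1-2\kappa^2$. The second derivative of $F_x$ along the line is $\varphi''s'^2+\varphi's''$. By \eqref{eq:circle}, it is at most $C$ in absolute value and at least $c\gamma_--C(\gamma_++r^2+\kappa^2)$. These bounds hold almost everywhere on every line, which proves (b).
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:steps}}\label{app:steps}
\begin{proof}
The residual is $1$-Lipschitz in the gradient, so $r:=\res_f(x)\le\hat r\le r+2\xi$. Hence the output is $\be$-stationary. Whenever an update $x\to x^+$ is made, we have $r>\be/2$, $\hat r\le2r$ and $\xi\le cr$, with $c$ as small as we wish by \eqref{eq:accuracy}. Write $w=w(r)$. We call the update a \emph{halving step} if $\res_f(x^+)\le r/2$, and a \emph{descent step} otherwise.

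\paragraph{One update.}
We claim that every update satisfies
\begin{equation}\label{eq:step}
\res_f(x^+)\le Cr,\qquad f(x^+)-f(x)\le\begin{cases}C\xi^2/w&\text{for a halving step},\\-cr^2/w&\text{for a descent step},\end{cases}
\end{equation}
and that every update with $\hat r\le c_1\gamma_-^{3/2}$ is a halving step.

Take $C_0$ larger than the Lipschitz constant of $\nabla f$ on $B_1$, and larger than twice the constant $C$ in Lemma~\ref{lem:geometry}(b). If $\hat r>r_0$, then $w=\Theta(1)$ and \eqref{eq:step} follows from Lemma~\ref{lem:pg}. Indeed, $f$ increases by at most $\xi^2/(2C_0)$, and a descent step has $C_0s\ge r/5\ge4\xi$.

Now let $\hat r\le r_0$. For small $r_0$, we have $\|x\|=1$ because $\|\nabla f\|\ge c$. Since $\min\{\|v\|^2,1\}I\preceq\nabla^2Q\preceq3I$, Lemma~\ref{lem:geometry}(b) shows that $H$ is $C$-smooth and $cw$-strongly convex. For $\lambda>0$, this uses $\lambda\ge w\ge\gamma_++r^2$. For $\lambda=0$, it uses $r^2\le c_1^2\gamma_-^3$ and $w\le2\gamma_-$. These constants do not depend on $r_0$ and $c_1$, once the latter are small. In both cases of \eqref{eq:accuracy}, we obtain
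\[
\|\nabla H(v)\|\le r/8,\qquad H(v)\le H(0)+C\xi^2/w,\qquad\|v\|\le Cr/w\le Cr^{1/3}\le C\sqrt w,
\]
where we used $\|\nabla H(0)\|\le r$ and strong convexity.

We choose $r_0$ so small that $\|v\|\le1$ and, by \eqref{eq:speed}, $\rho(x^+)\le1$. Then $\res_f(x^+)$ is the norm of the tangential gradient at $x^+$. By \eqref{eq:speed}, the differential of $P_x$ at $v$ maps $x^\perp$ onto the tangent space at $x^+$ with singular values in $[1/2,1]$. Consequently,
\[
\res_f(x^+)\le2\|\nabla F_x(v)\|\le\frac r4+2C_0(\lambda+\|v\|^2)\|v\|\le\frac r4+Cw\|v\|\le Cr.
\]
If $\lambda=0$, then $2C_0\|v\|^3\le Cr^3/\gamma_-^3\le Cc_1^2r\le r/4$ for small $c_1$, so the step is halving. A descent step therefore has $\lambda\ge w$ and $\|v\|\ge cr/w$. Both cases of \eqref{eq:step} now follow from
\[
f(x^+)\le H(v)-\tfrac12C_0\lambda\|v\|^2\le f(x)+C\xi^2/w-\tfrac12C_0\lambda\|v\|^2.
\]

\paragraph{Counting the updates.}
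Since $r\le C$, a run of consecutive halving steps has length $O(\log(1/\be))$. It raises $f$ by at most $C\xi^2\log(1/\be)/w(\be)$. The function $r^2/w(r)$ is increasing. By the choice of $\xi$, each run therefore undoes at most half of the decrease made by the descent step before it.

For $j\ge0$, let $s_j=2^j\be$, and say that an update has level $j$ if $r\in(s_j/2,s_j]$. Starting from the first descent step of level $j$, the value of $f$ can fall by at most $Cw(s_j)^2$, by Lemma~\ref{lem:geometry}(a). By \eqref{eq:step}, there are thus at most $Cw(s_j)^3/s_j^2$ descent steps of level $j$. There are none if $2s_j\le c_1\gamma_-^{3/2}$. In all cases, their number is $O(1+\gamma_+^3/s_j^2)$.

A halving step lowers the level. Between two halving steps of level $j$, some descent step must move from a level below $j$ to a level at least $j$. By \eqref{eq:step}, that step has level at least $j-C$. Hence the total number of updates of level $j$ is also $O(1+\gamma_+^3/s_j^2)$. Summing over the $O(\log(1/\be))$ levels bounds the number of updates. Finally,
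\[
\sum_{j\ge0}w(s_j)^{-1/2}\Big(1+\frac{\gamma_+^3}{s_j^2}\Big)\le\sum_{j\ge0}\min\{s_j^{-1/3},|\gamma|^{-1/2}\}+\sum_{j\ge0}\frac{\gamma_+^{5/2}}{s_j^2}=O\Big(\Sigma+\frac{\gamma_+^{5/2}}{\be^2}\Big).\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Recall that $R=1$ and $L_1=1+\delta\ge1/2$, and let $V=1+(\sigma/\epsilon)^{p/(p-1)}$. For $\sigma>0$, we use Lemma~\ref{lem:inner}(b) for all gradient estimates and subproblems. As long as these calls succeed, their number is bounded by a polynomial in $K+M$, as shown below. We choose $\beta$ so that they all succeed with probability at least $2/3$, and we stop the method if it exceeds its query budget. We argue on the event of success. For $\sigma=0$, no logarithmic factors arise.

Suppose that $f(x)\le f(0)$. An unconstrained gradient step from $x$ with stepsize $1/(L_0+L_1\|\nabla f(x)\|)$ gives $\|\nabla f(x)\|^2\le2\Delta(L_0+L_1\|\nabla f(x)\|)$, as in \citet[Appendix D]{liang}. Thus
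\[
\|\nabla f(x)\|\le G_\star:=2L_1\Delta+\sqrt{2L_0\Delta}.
\]

\paragraph{The case of $\delta>1$ or $L_0\ge\Delta$.}
We run projected gradient descent with $L=L_0+L_1(G_\star+\epsilon)=O(L_0+L_1^2\Delta)$. By induction, each step starts in $\{f\le f(0)\}$ and has length at most $1/L_1$, so Lemma~\ref{lem:pg} applies. By \eqref{eq:pg}, the number of steps is $O(L_0\Delta/\epsilon^2+K^2)$. If $L_0\ge\Delta$, then $M=L_0\Delta/\epsilon^2$, and $K^2\le4M$ when $\delta\le1$. If $L_0<\Delta$, then $\delta>1$ and $L_0\Delta/\epsilon^2\le K^2$. The number of steps is therefore $O(M+\bar\delta^3K^2)$. Each costs $\tilde O(V)$ queries, and $\bar\delta^3K^2\le\Psi$, which proves the claim.

\paragraph{The case of $\delta\le1$ and $L_0<\Delta$.}
Here $M=L_0^2/\epsilon^2$. We estimate $\|\nabla f(0)\|$ to within $\epsilon$ and call the result $\hat G$, so that $\hat G\le7\Delta$. By Gr\"onwall's inequality, $L_0+L_1\|\nabla f\|$ stays within a factor $\mathrm e^2$ of its value at the origin on $B_1$. Let $C_1$ be a large numerical constant.

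If $\hat G\le C_1(L_0+\epsilon)$, then both $f$ and $\nabla f$ are $O(L_0+\epsilon)$-Lipschitz on $B_1$. By \eqref{eq:pg}, projected gradient descent needs $O(1+M)$ steps, which suffices.

Otherwise, $\|\nabla f\|\ge\mathrm e^{-2}(\hat G-\epsilon)-2L_0\ge\hat G/10$ on $B_1$. Let
\[
\be=\frac\epsilon{\hat G}\in\Big[\frac1{14K},\frac1{C_1}\Big],\qquad\alpha=\frac{10L_0}{\hat G}=10\sqrt M\,\be\le1,\qquad\gamma=\delta+\alpha.
\]
Then $f/\hat G$ is $\gamma$-regular, and we apply Algorithm~\ref{alg} to it. A stochastic gradient of $H$ costs one query on the sphere. Its noise parameter is at most $\sigma/\hat G$, because the differential of $P_x$ has norm at most $1$. By Lemmas~\ref{lem:steps} and~\ref{lem:inner}, the total cost is $O(\Sigma+\gamma_+^{5/2}/\be^2)$ for $\sigma=0$. For $\sigma>0$, it is
\[
\tilde O\Big(\Sigma+\frac{\gamma_+^{5/2}}{\be^2}+\Big(1+\frac{\gamma_+^3}{\be^2}\Big)\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big).
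\]
For $k\in\{5/2,3\}$, we have $\gamma_+^k/\be^2\le C(\bar\delta^k+\alpha^2)/\be^2\le C(\bar\delta^kK^2+M)$, and $\bar\delta^{5/2}K^2\le C\Psi$. It remains to show that $\Sigma=O(M+\Psi)$.
\begin{enumerate}[label=\arabic*.]
\item If $\delta\ge-K^{-2/3}$, then $\Sigma\le\be^{-1/3}\le CK^{1/3}\le C\Psi$.
\item If $\delta<-K^{-2/3}$ and $\alpha\le|\delta|/2$, then $|\gamma|\in[|\delta|/2,|\delta|]$. The second bound in the definition of $\Sigma$ is then $O(\Psi)$.
\item If $\delta<-K^{-2/3}$ and $\alpha>|\delta|/2$, then $1/\be\le20\sqrt M/|\delta|$. Young's inequality gives
\[
\Sigma\le C(\sqrt M)^{1/3}(|\delta|^{-1/2})^{2/3}\le C(\sqrt M+|\delta|^{-1/2})\le C(M+\Psi).
\]
\end{enumerate}
This completes the proof.
\end{proof}

\end{document}
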